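# Ranking from Relative Comparisons of Independent Features: Near-Transitivity Forces Near-Additivity up to a Bounded Number of Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pairwise rankers that compare two documents feature by feature and combine the outcomes with an arbitrary network. We assume that the features are independent and that each comparison hides a fixed fraction of the variance of every function of its feature. Such a ranker can have few cycles only if it is close to a scoring rule of a special form: a bounded expected number of exceptional features selects a tier and an offset, and all other features enter additively. The bounds are not explicit, but they do not depend on the number of features, their distributions or the network. For identically distributed features with a common antisymmetric comparison, the hiding condition is also necessary. As an application, every qualitative probability in the sense of de Finetti is represented, on all but a $\delta$ fraction of the pairs of events, by a score that is additive outside a set of $k(\delta)$ points.

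## 1 Introduction

A pairwise ranker decides which of two documents is more relevant. Its answers can be used for sorting only if they are essentially free of cycles. Köppel et al. [17] discuss two designs. The first extracts features of the *pair*, such as differences, and passes them to a network. Antisymmetry is then easy to enforce [22], but they note that informative pair features are hard to find. The second design, their DirectRanker, generalizes RankNet [4]. It processes each document separately and joins the results in a single neuron, which makes it transitive.

Their analysis shows that this structure suffices for transitivity. We ask what structure is *necessary*. Every nearly transitive ranker is close to some scoring function, but that function may be arbitrarily complicated. We show that for the first design, with independent features compared one at a time, the scoring function is very restricted. Apart from a bounded number of exceptions, it transforms each feature separately and adds the results, as a single output neuron does.

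The contributions are the following.

1. We prove this structure theorem for all product distributions and all pair features that are *relative*, meaning that they do not nearly reveal any nonconstant function of the feature itself (Theorem 1). No smoothness, monotonicity or bound on the network is assumed.
2. For identically distributed features with a common antisymmetric pair feature, we show that relativity is also necessary (Theorem 2).
3. For identically distributed features with a common relative pair feature taking finitely many values, we confine the exceptions to a fixed set of features and identify the possible additive terms (Theorem 3). This determines exactly when an Arrow-type obstruction occurs (Corollary 1).
4. We deduce that de Finetti's conjecture on qualitative probabilities, which is false [18], holds approximately up to a bounded number of points (Corollary 2).

Section 2 reviews earlier work. Section 3 contains the model and the general theorems, and Section 4 treats discrete pair features. Section 5 discusses the limits of the results.

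## 2 Related Work

Exact transitivity is a classical subject of measurement theory. Tversky [24] considered sums of odd, continuous, increasing functions of feature differences. He showed that with at least three features such a rule is transitive only if these functions are linear. Debreu [6] and d'Aspremont and Gevers [5] derive additive representations from exact axioms on rich domains. Rules that apply an arbitrary function to featurewise comparisons are studied by Bouyssou and Pirlot [3].

On finite domains additivity can fail. De Finetti [7] conjectured that every qualitative probability comes from a measure. Kraft, Pratt and Seidenberg [18] gave a counterexample on five points. Further cancellation conditions are needed for an exact representation [18, 23].

The closest robust results concern two particular pair features. If each feature only reports which document it prefers, one obtains the setting of Arrow [1]. Its quantitative versions are due to Kalai [14], Mossel [19] and Keller [15]. For differences of Gaussian features, the cycle probability is an affine function of noise stability. Robust forms of Borell's inequality [2, 10, 12, 20] then force a linear ranker. The invariance principle [21] transfers such statements to functions with small influences, and Theorem 3(c) is of that type. These results give rates, which ours do not. Ours cover arbitrary product distributions and arbitrary relative pair features, and they describe how influential features interact with the others.

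We borrow three ideas. Counting cycles through scores goes back to Kendall and Babington Smith [16]. Our exceptional sets are a simple case of Hatami's pseudo-juntas [11]. Step 1 below, which reads off a derivative in one argument from a projection in the other, is inspired by an argument of Johnson and Barron [13].

## 3 Pair Feature Approach

Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_n$ be a product of standard Borel spaces with a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_n$. Throughout, $X$ and $Y$ are independent documents with law $\mu$. A *pair feature* is a measurable map $d_i$ on $\mathcal F_i\times\mathcal F_i$, and we put $Z_i=d_i(X_i,Y_i)$.

A *comparator* is a measurable function $r:\mathcal F\times\mathcal F\to[-1,1]$ with $r(x,y)=-r(y,x)$. It prefers $x$ to $y$ with probability $(1+r(x,y))/2$, so a tie is a coin toss. It is *built on* the pair features if $r(X,Y)$ is almost surely a function of $(Z_1,\dots,Z_n)$.

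Let $\operatorname{cyc}(r)$ be the probability that independent answers on three independent documents form a cycle. Put
$$\operatorname{dist}(r,r')=\tfrac12\,\mathbb E|r(X,Y)-r'(X,Y)|.$$
Coupling the answers gives $\operatorname{cyc}(r)\le\operatorname{cyc}(r')+3\operatorname{dist}(r,r')$.

**Definition 1.** Let $\gamma\in(0,1]$. The pair feature $d_i$ is *$\gamma$-relative* if, for all square-integrable $f$ and $\psi$,
$$\mathbb E\big(f(X_i)-\psi(Z_i)\big)^2\ge\gamma\operatorname{Var}f(X_i).$$

The following pair features satisfy this condition.

(i) The difference $a-b$ is $\frac12$-relative for every symmetric law on $\mathbb R$ (cf. [8]). Indeed, for centered $\psi(Z_i)$ the conditional expectations given $X_i$ and given $Y_i$ are orthogonal and have equal norms.

(ii) A function of a $\gamma$-relative pair feature is $\gamma$-relative. This covers signs, clipping and rounding of the differences in (i).

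(iii) If $\mathcal F_i$ is finite, $\mu_i$ has full support and $d_i(a,a)$ does not depend on $a$, one may take $\gamma=\min_a\mu_i(a)$. To see this, restrict the expectation to the event $X_i=Y_i$.

**Definition 2.** A *tiered additive ranker with $k$ exceptions* is given by the following measurable data.

- Sets $R_i\subseteq\mathcal F_i$ with $\sum_i\mu_i(R_i)\le k$. The *pattern* $\pi(x)$ lists the indices $i$ with $x_i\in R_i$, together with these values $x_i$.
- A tier $c(x)$ in a finite set of integers and an offset $u(x)\in\mathbb R$, both depending only on $\pi(x)$.
- Functions $f_{c,i}:\mathcal F_i\to\mathbb R$ for each tier $c$.

The ranker compares documents first by their tier and then by the score $u(x)+\sum_if_{c(x),i}(x_i)$. It outputs $1$, $0$ or $-1$ accordingly.

A random document therefore has at most $k$ exceptional features on average. The basic example is a set $J$ of $k$ features, with $R_i=\mathcal F_i$ for $i\in J$ and $R_i=\emptyset$ otherwise.

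Our main tool is the *Borda score* $h(x)=\mathbb E\,r(x,Y)$. Write $x^{i\leftarrow a}$ for $x$ with its $i$-th entry replaced by $a$, and set
$$h_i(x)=\int h(x^{i\leftarrow a})\,\mu_i(da),\qquad \operatorname{Inf}_i=\mathbb E(h-h_i)^2 .$$
Functions of a document that appear without an argument are evaluated at $X$.

**Lemma 1.** *We have $\operatorname{cyc}(r)=\frac14-\frac34\mathbb Eh^2$. Along any sequence of comparators with $\operatorname{cyc}(r)\to0$, the law of $h$ tends to the uniform law on $[-1,1]$, and*
$$\mathbb E\big(r(X,Y)-\operatorname{sgn}(h(X)-h(Y))\big)^2\to0 .$$

*Proof.* If $r_1,r_2,r_3$ are the values of $r$ around a triangle, a cycle has probability $(1+r_1r_2+r_2r_3+r_3r_1)/4$. By antisymmetry each product has mean $-\mathbb Eh^2$.

Let $U$ be uniform on $[-1,1]$ and coupled with $X$ so that $h$ is a nondecreasing function of $U$. Then
$$\mathbb Eh^2=\tfrac12\mathbb E\big[r(X,Y)(h(X)-h(Y))\big]\le\tfrac12\mathbb E|h(X)-h(Y)|=\mathbb E[Uh]=\tfrac12\big(\tfrac13+\mathbb Eh^2-\mathbb E(U-h)^2\big).$$
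If $\mathbb Eh^2\to\frac13$, both $\mathbb E(U-h)^2$ and the slack in the inequality tend to zero. With $\Delta=h(X)-h(Y)$, the slack equals $\frac12\mathbb E[|\Delta|\,|r-\operatorname{sgn}\Delta|]$. The limit law of $\Delta$ has no atom at zero, so the last claim follows. ∎

**Theorem 1.** *For all $\gamma,\delta\in(0,1]$ there are $\varepsilon>0$ and $k<\infty$ with the following property. Let $n$ and the product measure $\mu$ be arbitrary, and let $r$ be built on $\gamma$-relative pair features. If $\operatorname{cyc}(r)\le\varepsilon$, then $r$ is within distance $\delta$ of a tiered additive ranker with $k$ exceptions and at most $6/\delta$ tiers.*

*Proof.* Suppose not. Then for every $m$ there is a counterexample with $\varepsilon=1/m$ and $k=m$. We suppress the index $m$, and limits refer to $m\to\infty$. Norms $\|\cdot\|$ are taken in $L^2(\mu_i)$. We repeatedly use Bessel's inequality
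$$\sum_i\mathbb E\big(\mathbb E[F(Y)\mid Y_i]-\mathbb EF(Y)\big)^2\le\mathbb EF(Y)^2.\tag{1}$$

**Step 1: The effect of a feature depends on the other features only through the Borda score.**

Put $H_i=\mathbb E[r(X,Y)\mid X,Y_i]$. Since $r$ is built on the pair features, $H_i$ is a function of $Z_i$ and $(X_j)_{j\ne i}$. Apply Definition 1 with $(X_j)_{j\neq i}$ fixed, and then (1) with $X$ fixed. This gives
$$\gamma\sum_i\operatorname{Inf}_i\le\sum_i\mathbb E(h-H_i)^2\le1.\tag{2}$$

By Lemma 1 we can let $\lambda\in(0,1]$ tend to zero so slowly that, for large $m$,
$$9/(\gamma\lambda^5)\le m,\qquad \mathbb P(|h-s|<\lambda)\le2\lambda\quad\text{for all }s.$$
Put $\tau=\lambda^2$. For $s\in[-2,2]$, let $q_s(y)$ be $(h(y)-s)/\lambda$ clipped to $[-1,1]$. Lemma 1 gives
$$\eta:=\mathbb E\big(r(X,Y)+q_{h(X)}(Y)\big)^2\to0.$$
A dot denotes the derivative in $s$. We have $\mathbb E|\dot q_s|\le2$ and $\mathbb E\dot q_s^2\le2/\lambda$. The first bound implies $\mathbb E(q_s-q_t)^2\le4|s-t|$.

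Define
$$V_i(s,b)=\mathbb E[q_s(Y)\mid Y_i=b]-\mathbb Eq_s(Y),\qquad M_i(b)^2=\int_{-2}^2\dot V_i(s,b)^2\,ds .$$
By (1),
$$\sum_i\|V_i(s,\cdot)\|^2\le1,\qquad\sum_i\|V_i(s,\cdot)-V_i(t,\cdot)\|^2\le4|s-t|,\qquad\sum_i\|M_i\|^2\le8/\lambda.\tag{3}$$
Since $V_i(-2,b)=0$, the Cauchy–Schwarz inequality gives
$$|V_i(s,b)-V_i(t,b)|\le M_i(b)|s-t|^{1/2},\qquad|V_i(s,b)|\le2M_i(b).\tag{4}$$

Now apply (1), with $X$ fixed, to $r(X,\cdot)+q_{h(X)}$. We obtain
$$\sum_i\mathbb E\big(H_i-h+V_i(h,Y_i)\big)^2\le\eta.$$
Let $J=\{i:\operatorname{Inf}_i>\tau^2\}$. For $i\notin J$ we have $\mathbb E|h-h_i|\le\tau$. As $Y_i$ is independent of $X$, (3) and (4) allow us to replace $h$ by $h_i$ inside $V_i$:
$$\sum_{i\notin J}\mathbb E\big(H_i-h+V_i(h_i,Y_i)\big)^2\le2\eta+16\tau/\lambda\to0.\tag{5}$$

For centered $f\in L^2(\mu_i)$ put
$$P_if=f(X_i)-\mathbb E[f(X_i)\mid Z_i],\qquad Q_if=f(Y_i)-\mathbb E[f(Y_i)\mid Z_i].$$
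By Definition 1, $P_i$ has a linear left inverse $P_i^+$ of norm at most $\gamma^{-1/2}$. The operator $T_i=P_i^+Q_i$ obeys the same norm bound. For centered $f,g$ and every $\psi$,
$$\gamma\|f-T_ig\|^2\le\mathbb E(P_if-Q_ig)^2\le\mathbb E\big(f(X_i)-g(Y_i)-\psi(Z_i)\big)^2.\tag{6}$$

Choose a jointly measurable version of $\dot W_i(s,\cdot)=T_i\dot V_i(s,\cdot)$, and set
$$W_i(s,a)=\int_{-2}^s\dot W_i(t,a)\,dt,\qquad N_i(a)^2=\int_{-2}^2\dot W_i(t,a)^2\,dt .$$
Then $W_i(s,\cdot)=T_iV_i(s,\cdot)$. The bounds (3) and (4) hold for $W_i$ and $N_i$, with the right sides of (3) divided by $\gamma$. Define
$$e_i(x,a)=h(x^{i\leftarrow a})-h_i(x)-W_i(h_i(x),a).$$
Fix $(X_j)_{j\ne i}$ and use (6) with $f=h-h_i$, $g=V_i(h_i,\cdot)$ and $\psi=H_i-h_i$. Together with (5), this yields
$$\sum_{i\notin J}\mathbb E\|e_i(X,\cdot)\|^2\to0.\tag{7}$$

**Step 2: Exceptional sets and a chain rule.**

Let $R_i=\mathcal F_i$ for $i\in J$, and $R_i=\{N_i>\tau\}$ otherwise. By (2) and Markov's inequality,
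$$\sum_i\mu_i(R_i)\le\frac1{\gamma\tau^2}+\frac8{\gamma\lambda\tau^2}\le m .$$
Put $O_i=\mathcal F_i\setminus R_i$. Let $\Pi_if=\mathbf 1_{O_i}(f-\mathbb E[f\mid O_i])$, with $\Pi_i=0$ if $O_i$ is a null set. This is an orthogonal projection in $L^2(\mu_i)$. Let $\mathcal H$ be the Hilbert direct sum of the ranges of the $\Pi_i$, with norm $|\cdot|$.

For a bounded function $F$ on $\mathcal F$ and $\xi\in\mathcal H$, define
$$\nabla F(x)=\big(\Pi_i[a\mapsto F(x^{i\leftarrow a})]\big)_i\in\mathcal H,\qquad\partial_\xi F=\langle\nabla F,\xi\rangle,\qquad\ell_\xi(x)=\sum_i\xi_i(x_i).$$
Given the pattern $\pi$, the coordinates of $X$ remain independent. The Efron–Stein inequality [9] therefore gives
$$\mathbb E\operatorname{Var}(F\mid\pi)\le\mathbb E|\nabla F|^2.\tag{8}$$
We have $\mathbb E\ell_\xi^2=|\xi|^2$. Also $\partial_\xi F(x)=\sum_i\int F(x^{i\leftarrow a})\xi_i(a)\,\mu_i(da)$, and the $i$-th term does not depend on $x_i$. Hence
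$$\mathbb E\,\partial_\xi F=\mathbb E[F\ell_\xi],\qquad\mathbb E[\ell_\zeta\,\partial_\xi F]=\sum_{i\ne j}\mathbb E[F\,\xi_i(X_i)\zeta_j(X_j)]=\mathbb E[\ell_\xi\,\partial_\zeta F].\tag{9}$$

Set $w(s)=(\Pi_iW_i(s,\cdot))_i\in\mathcal H$. Then
$$|w(s)|^2\le1/\gamma,\qquad|w(s)-w(t)|^2\le4|s-t|/\gamma,\qquad\|w(s)_i\|_\infty\le4\tau.\tag{10}$$

Let $A$ be a function on $\mathbb R^2$, independent of $m$, whose partial derivatives $A_1,A_2$ are bounded and $\frac12$-Hölder. Let $\theta\in\mathcal H$ satisfy $|\theta|\le1$ and $\max_i\|\theta_i\|_\infty=O(\tau)$. We claim that
$$\mathbb E\big|\nabla[A(h,\ell_\theta)]-A_1(h,\ell_\theta)\,w(h)-A_2(h,\ell_\theta)\,\theta\big|^2\to0.\tag{11}$$

Fix $i\notin J$ and $a\in O_i$. Consider the point $b_i=(h_i(x),\ell_\theta(x)-\theta_i(x_i))$, which does not depend on $a$. At $x^{i\leftarrow a}$, the argument of $A$ is $b_i+(W_i(h_i,a)+e_i,\ \theta_i(a))$. Dropping $e_i$ changes $A$ by $O(|e_i|)$. The remaining increment is both $O(\tau)$ and $O(N_i(a)+|\theta_i(a)|)$.

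Expand $A$ to first order at $b_i$. Then move the arguments of $A_1,A_2$ to $(h(x),\ell_\theta(x))$ and the first argument of $W_i$ to $h(x)$, using their Hölder bounds. The value at $x^{i\leftarrow a}$ becomes
$$A(b_i)+A_1(h,\ell_\theta)W_i(h,a)+A_2(h,\ell_\theta)\theta_i(a)+O\Big(|e_i|+(|h-h_i|+\tau)^{1/2}\big(N_i(a)+|\theta_i(a)|\big)\Big).$$
The projection $\Pi_i$ removes the first term and uses only values on $O_i$. The left side of (11) is thus at most a constant times the sum in (7), plus $O(\tau/\lambda)$. This proves (11).

**Step 3: The direction of $w$ is locally constant.**

By (10) and the Arzelà–Ascoli theorem, we may assume that $\langle w(s),w(t)\rangle\to K(s,t)$ uniformly on $[-1,1]^2$. Write $K_t=K(\cdot,t)$ and $v(s)=K(s,s)^{1/2}$. For $B\in C_c^\infty(\mathbb R)$, (9), (11) and Lemma 1 give
$$\mathbb E[B(h)\,\ell_{w(t)}]=\mathbb E\,\partial_{w(t)}[B(h)]\to\tfrac12\int_{-1}^1B'K_t .$$
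The left side is at most $\gamma^{-1/2}(\mathbb EB(h)^2)^{1/2}$ in absolute value. So $K_t$, extended by zero, has a weak derivative in $L^2(\mathbb R)$. It is therefore absolutely continuous and vanishes at $\pm1$. In particular $v(\pm1)=0$.

Integration by parts and uniform approximation now show that, for every continuous $B$,
$$\mathbb E[B(h)\,\ell_{w(t)}]\to-\tfrac12\int_{-1}^1BK_t' .$$
For $A\in C_c^\infty(\mathbb R)$, combine this with (11), taking $B=A'K_s$:
$$\mathbb E\big[\ell_{w(t)}\,\partial_{w(s)}[A(h)]\big]\to-\tfrac12\int_{-1}^1A'K_sK_t' .$$
By (9) the left side is symmetric in $s$ and $t$. Since $A$ is arbitrary, $K_sK_t'=K_tK_s'$ almost everywhere.

Suppose that $v(s)>0$, and let $I\ni s$ be an interval on which $K_s>0$. For $t\in I$ the quotient $K_t/K_s$ is constant on $I$. Evaluating it at $s$ and at $t$ gives $K(s,t)=v(s)v(t)$. Thus the distance between the unit vectors $w(s)/|w(s)|$ and $w(t)/|w(t)|$ tends to zero. By the triangle inequality, the same holds for any two points of one component $C$ of $\{v>0\}$.

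Fix $s_C\in C$ and put $\theta_C=w(s_C)/|w(s_C)|$. The convergence to $K$ is uniform, so
$$\sup_{s\in C}|w(s)-v(s)\theta_C|\to0.\tag{12}$$
By (10), $\theta_C$ may be used in (11).

**Step 4: Integration within a tier.**

Cover $[-1,1]$ by $\lceil2/\delta\rceil$ closed intervals of length at most $\delta$. In each of them, mark the smallest and the largest zero of $v$, if there is one. The marked points include $\pm1$ and divide $[-1,1]$ into at most $6/\delta$ open intervals, which we call *tiers*. A tier is *long* if it is a component of $\{v>0\}$, and *short* otherwise. A short tier contains a zero of $v$, so its length is at most $\delta$.

For a long tier $C$ define
$$\Psi_C(s)=\int_{s_C}^s\frac{dt}{v(t)},\qquad G_C=\Psi_C(h)-\ell_{\theta_C}\quad\text{on }\{h\in C\}.$$
For a short tier put $\theta_C=0$ and $G_C=0$.

At an endpoint $s_0$ of a tier, (10) gives $v(s)^2\le4|s-s_0|/\gamma$. Consider a cutoff $\chi$ that rises from $0$ to $1$ linearly in $\log|s-s_0|$ over the range $\kappa^2\le|s-s_0|\le\kappa$ on one side of $s_0$. It satisfies
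$$\int(\chi')^2v^2\le\frac4{\gamma\log(1/\kappa)}.$$
After smoothing, we obtain functions $\chi\in C_c^\infty(C)$ for which both $\int(\chi-\mathbf 1_C)^2$ and $\int(\chi')^2v^2$ are arbitrarily small.

Fix such a $\chi$ and $\omega\in[0,1]$, and let $F=\chi(h)e^{\mathrm i\omega G_C}$. For a long tier, $1/v$ is bounded and $\frac12$-Hölder on the support of $\chi$. We may therefore apply (11) to the real and imaginary parts of $F$. Up to an error that tends to zero in $L^2$,
$$\nabla F=e^{\mathrm i\omega G_C}\Big(\chi'(h)\,w(h)+\mathrm i\omega\,\chi(h)\big(w(h)/v(h)-\theta_C\big)\Big).$$
The second term tends to zero by (12). For a short tier it is absent. In both cases (8) gives
$$\limsup\mathbb E\operatorname{Var}(F\mid\pi)\le\tfrac12\int(\chi')^2v^2.$$
Letting $\chi$ approach $\mathbf 1_C$, we conclude that
$$\mathbb E\operatorname{Var}\big(\mathbf 1_{\{h\in C\}}e^{\mathrm i\omega G_C}\mid\pi\big)\to0.\tag{13}$$

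**Step 5: The ranker.**

Draw independent default values $o_i\sim\mu_i(\cdot\mid O_i)$. Let $X'$ arise from $X$ by replacing every coordinate $X_i\in O_i$ with $o_i$. Given $\pi$, this is an independent copy of $X$.

By (13) with $\omega=0$, the values $h(X)$ and $h(X')$ lie in the same tier with probability tending to one. On the event that both lie in $C$, let $\Gamma=G_C(X)-G_C(X')$. Integrating (13) over $\omega\in[0,1]$ shows that the expectation of $1-\sin\Gamma/\Gamma$ on this event tends to zero. Hence $\Gamma\to0$ in probability there. By averaging, we can fix the defaults so that these conclusions persist for all tiers.

Now $x'$ is a function of $\pi(x)$. Let $c(x)$ be the tier containing $h(x')$, and let $u(x)=G_{c(x)}(x')$. If $h(x')$ is a marked point, choose these values arbitrarily. In tier $C$ use the additive part $\ell_{\theta_C}$. This defines a tiered additive ranker with $m$ exceptions.

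With probability tending to one, $c(X)$ is the tier of $h(X)$. In a long tier $C$,
$$u+\ell_{\theta_C}-\Psi_C(h)\to0\quad\text{in probability}.\tag{14}$$
The function $\Psi_C$ is continuous and strictly increasing, and $h(X),h(Y)$ are independent and asymptotically uniform. Outside an event of vanishing probability, the ranker therefore equals $\operatorname{sgn}(h(X)-h(Y))$ unless both documents lie in the same short tier. That event has limiting probability at most $\delta/2$. By Lemma 1, the distance to $r$ is at most $\delta/2+o(1)$, a contradiction. ∎

Theorem 1 also limits what a network can learn, even if transitivity is never imposed on it. Let the true order $r^*$ be given by a score that almost surely has no ties. If some network built on $\gamma$-relative pair features has pairwise error at most $\varepsilon/3$, then its cycle probability is at most $\varepsilon$. So $r^*$ itself is within $\delta+\varepsilon/3$ of a tiered additive ranker with $k$ exceptions.

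Next we show that relativity is the exact condition.

**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. Let all features have the same law and the same pair feature $d$, where $d(b,a)$ is a function of $d(a,b)$. Suppose that $d$ is not $\gamma$-relative for any $\gamma>0$. Then for all $\varepsilon>0$ and $k$ there are $n$ and a comparator $r$ built on $d$ such that $\operatorname{cyc}(r)\le\varepsilon$ and $r$ has distance at least $\delta_0$ from every tiered additive ranker with $k$ exceptions.*

*Proof.* Let $\eta>0$. By assumption and truncation, there is a bounded $f$ with mean $0$, variance $1$ and $\mathbb E\operatorname{Var}(f(X_1)\mid Z_1)\le\eta$. For even $n$, let $S(x)$ and $T(x)$ be the sums of $f(x_i)/\sqrt{n/2}$ over the first and the second half of the features. Let $r^*$ rank by the product $ST$.

Let $p(X,Y)$ be the product of the conditional expectations of $S(X)$ and $T(X)$ given $(Z_1,\dots,Z_n)$. Then $\mathbb E|p(X,Y)-S(X)T(X)|\le2\sqrt\eta$. The comparator
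$$r(x,y)=\operatorname{sgn}\big(p(x,y)-p(y,x)\big)$$
is built on $d$. As $n\to\infty$, $ST$ converges in law to a product of two independent standard normal variables, which has no atoms. Taking $\eta$ small and then $n$ large makes $\operatorname{dist}(r,r^*)$, $\operatorname{cyc}(r^*)$ and hence $\operatorname{cyc}(r)$ arbitrarily small.

It remains to separate $r^*$ from every tiered additive ranker $r'$ with $k$ exceptions. Let $X^0,X^1$ have law $\mu$, share their pattern, and be independent given that pattern. Let $X^{ab}$ take its first half from $X^a$ and its second half from $X^b$. These four documents each have law $\mu$ and share one pattern.

The scores of $X^{00}$ and $X^{11}$ have the same sum as those of $X^{01}$ and $X^{10}$. So $r'$ cannot place the first two strictly above $Y$ and the other two strictly below. But $r^*$ does exactly this on the event
$$S(X^0),T(X^0)>1,\qquad S(X^1),T(X^1)<-1,\qquad|S(Y)T(Y)|<1.$$
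The covariance of $f(X_i^0)$ and $f(X_i^1)$ lies between $0$ and $2\|f\|_\infty^2\mu_i(R_i)$. By the central limit theorem, the six variables above converge to independent standard normal variables, uniformly over the choice of the $R_i$. The probability of the event thus tends to an absolute constant $c_0>0$. A union bound over the four comparisons gives $\operatorname{dist}(r^*,r')\ge c_0/8-o(1)$. Take $\delta_0=c_0/16$. ∎

## 4 Results for Discrete Pair Features

In this section all features have the same law $\nu$ on a space $\Omega$ and use the same pair feature $d$. We assume that $d$ takes finitely many values and is $\gamma$-relative for some $\gamma>0$. Call $f\in L^2(\nu)$ *readable* if $f(X_1)-f(Y_1)$ is almost surely a function of $Z_1$.

### 4.1 Structure of the Score

**Theorem 3.** *For such $\nu,d$ and every $\delta\in(0,1]$ there are $\varepsilon>0$ and $k$, independent of $n$, for which every comparator $r$ built on $d$ with $\operatorname{cyc}(r)\le\varepsilon$ has the following properties.*

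*(a) It is within $\delta$ of a tiered additive ranker whose tier and offset depend on a set $J$ of at most $k$ features and whose additive terms are all readable.*

*(b) If $\Omega$ is finite and $d(a,a)$ does not depend on $a$, it is within $\delta$ of $\operatorname{sgn}(g(x)-g(y))$, where*
$$g(x)=u(x_J)+\sum_{i\notin J}f_i(x_i),\qquad|J|\le k,\qquad f_i\text{ readable}.$$

*(c) If $\max_i\operatorname{Inf}_i\le\varepsilon$, it is within $\delta$ of the ranker with score $\sum_if_i(x_i)$ for some readable $f_i$.*

*Proof.* For each part, take a sequence of counterexamples and follow the proof of Theorem 1 with two changes.

First, let $\mathcal S$ be the space of centered functions of the form $a\mapsto\mathbb E\psi(d(a,Y_1))$. It is finite-dimensional and consists of bounded functions, so $\|f\|_\infty\le L\|f\|$ on $\mathcal S$ for some $L$. It contains every function $a\mapsto h(x^{i\leftarrow a})-h_i(x)$.

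We may therefore compose $T_i$ with the orthogonal projection onto $\mathcal S$, retaining (7) and the bounds on $W_i$. Now $N_i\le L\|N_i\|$ almost everywhere. Add to $J$ all $i$ with $L\|N_i\|>\tau$. Then $|J|=O(\lambda^{-5})$, and we may take $R_i=\emptyset$ for $i\notin J$. The pattern is just $x_J$.

Second, number the features by decreasing influence, with $\operatorname{Inf}_i=0$ for $i>n$. Pass to a subsequence on which $\operatorname{Inf}_i\to\iota_i$ for every $i$. By (2), $\sum_i\iota_i<\infty$. Choose $k_m\le m$ tending to infinity so slowly that $\sum_{i\le2k_m}|\operatorname{Inf}_i-\iota_i|\to0$. Let $\lambda$ decay slowly enough that $|J|\le k_m$. Since the influences are sorted, every fixed $p$ satisfies
$$\limsup\sum_{i\in J,\ i>p}\operatorname{Inf}_i\le\sum_{i>p}\iota_i.\tag{15}$$

*Part (a).* Fix a long tier $C$ and write $\theta=\theta_C$. For each $i\notin J$, redraw $(X_i,Y_i)$ from its conditional law given $Z_i$. This preserves the law of $(X,Y)$, the value of $r$, and both tiers and offsets.

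Let $D$ and $\tilde D$ be the values of $\ell_\theta(X)-\ell_\theta(Y)$ before and after redrawing. The pair $(D,\tilde D)$ is independent of $(X_J,Y_J)$ and is a sum of independent centered vectors of size $O(\tau)$. Each entry has variance $2$, and
$$\mathbb E(D-\tilde D)^2=2\sum_i\mathcal Q(\theta_i),\qquad\mathcal Q(f):=\mathbb E\operatorname{Var}\big(f(X_1)-f(Y_1)\mid Z_1\big).$$

The event $c(X)=c(Y)=C$ has positive limiting probability. On it, $u(X)-u(Y)$ is bounded in probability by (14). Moreover, $r$ asymptotically equals both $\operatorname{sgn}(u(X)-u(Y)+D)$ and $\operatorname{sgn}(u(X)-u(Y)+\tilde D)$.

Suppose that $\sum_i\mathcal Q(\theta_i)$ does not tend to zero. Then a subsequence of $(D,\tilde D)$ has a normal limit with correlation in $[0,1)$. The two signs would differ with probability bounded away from zero, which is impossible. Hence $\sum_i\mathcal Q(\theta_i)\to0$.

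On $\mathcal S$, the kernel of the quadratic form $\mathcal Q$ consists of the readable functions, and $\mathcal Q$ is positive definite on its orthogonal complement. Projecting every $\theta_i$ onto this kernel changes $\ell_\theta$ by $o(1)$ in $L^2$. Thus (14) is preserved, and (a) follows.

*A redrawing estimate.* Let $X^*$ share the first $p$ coordinates of $X$ and be independent of $X$ otherwise. For $\kappa>0$, call $(X,X^*)$ *bad* unless $h(X)$ and $h(X^*)$ lie in a common tier $C$ and $|G_C(X)-G_C(X^*)|\le\kappa$. We claim that
$$\lim_{p\to\infty}\limsup_{m\to\infty}\mathbb P(\text{bad})=0.\tag{16}$$

Redraw the coordinates $i>p$ in two stages. By Step 5, those outside $J$ asymptotically change neither the tier nor $G_C$. Those in $J$ do not change $\ell_{\theta_C}$. By the Efron–Stein inequality, they change $h$ in mean square by at most $2\sum_{i\in J,i>p}\operatorname{Inf}_i$. Now (16) follows from (15), the asymptotic uniformity of $h$ and the continuity of $\Psi_C$.

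*Part (c).* Here all $\iota_i$ vanish, so the same argument gives $\mathbb P(\text{bad})\to0$ for $p=0$. Two independent documents then lie in the same tier with probability tending to one. So $(-1,1)$ is the only tier, and it is long. Also $G_C(X)-G_C(Y)\to0$ in probability. The offset can therefore be omitted.

*Part (b).* We may assume that $\nu$ has full support. We show that all long tiers have asymptotically the same direction.

Fix $\kappa\in(0,1)$. By (16), choose $p$ so that $\mathbb P(\text{bad})<\kappa\,\mathbb P(h\in C)$ for every long tier $C$ and all large $m$. For each such $C$ there is a value $a\in\Omega^p$ of the first $p$ coordinates with
$$\mathbb P(\text{bad}\mid a)<\kappa\alpha,\qquad\text{where }\alpha=\mathbb P(h\in C\mid a).$$
The left side is at least $\alpha(1-\alpha)$, so $\alpha>1-\kappa$. Given $a$, with probability at least $1-2\kappa$, both documents therefore lie in $C$ and their values of $G_C$ differ by at most $\kappa$.

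Given $a$, the pair $(X,X^*)$ has the law of $(X,Y)$ conditioned on an event whose probability is bounded below independently of $m$. So Lemma 1 still gives $r(X,X^*)-\operatorname{sgn}(h(X)-h(X^*))\to0$ in probability. The variable $D_C=\ell_{\theta_C}(X)-\ell_{\theta_C}(X^*)$ is asymptotically normal with variance $2$. Consequently
$$\mathbb E\big[\,|r(X,X^*)-\operatorname{sgn}D_C|\ \big|\ a\big]\le O(\kappa)+o(1).$$

Since $d$ is constant on the diagonal, $r(X,X^*)$ does not depend on the shared coordinates. Neither does $D_C$. The last bound thus holds without conditioning on $a$.

For two long tiers $C,C'$, the signs of $D_C$ and $D_{C'}$ therefore differ with probability $O(\kappa)+o(1)$. These variables are asymptotically jointly normal with correlation $\langle\theta_C,\theta_{C'}\rangle$. As $\kappa$ is arbitrary, $|\theta_C-\theta_{C'}|\to0$.

Use one common additive part, made readable as in (a), in all tiers. If there is no long tier, use zero. Pairs within a short tier were already counted as errors in Step 5. Finally, absorb the tier into the offset by adding a sufficiently large multiple of its index. ∎

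The rule in (b) is a DirectRanker. Its feature part consists of one subnet on at most $k$ inputs and one separate subnet for each remaining input.

### 4.2 Dependence on the Pair Feature

**Corollary 1.** *For $\nu$ and $d$ as in this section, the following are equivalent.*

*(i) Every readable function is almost surely constant.*

*(ii) For every $\delta>0$ there are $\varepsilon>0$ and $k$ such that, for all $n$, every comparator built on $d$ with cycle probability at most $\varepsilon$ is within $\delta$ of a comparator that depends on at most $k$ features.*

*Proof.* Theorem 3(a) shows that (i) implies (ii). If $f$ is readable and not constant, ranking by $\sum_if(x_i)$ is a comparator built on $d$. By the central limit theorem, its probability of a tie tends to zero, and so does its cycle probability. Its conditional mean given any $k$ features of the two documents also tends to zero. Its distance from every comparator on $k$ features therefore tends to $\frac12$. ∎

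For example, let $\Omega\subset\mathbb R$ be finite, let $\nu$ have full support, and let $d(a,b)=\operatorname{sgn}(a-b)$. With three or more values, only constants are readable, because $f(a)-f(b)$ must be the same for all $a>b$. A nearly transitive network then essentially ignores all but boundedly many features. With two values every function is readable, and the network can use all features.

### 4.3 Comparing Sets

A *qualitative probability* on $[n]$ is a total preorder $\succeq$ on its subsets with three properties:

- $[n]\succ\emptyset$;
- $A\succeq\emptyset$ for all $A$;
- $A\succeq B\Leftrightarrow A\cup C\succeq B\cup C$ whenever $C$ is disjoint from $A\cup B$.

The last property says that a comparison depends only on the difference of two binary feature vectors.

**Corollary 2.** *For every $\delta>0$ there is $k$ with the following property. For every $n$ and every qualitative probability on $[n]$, there are a set $J$ with $|J|\le k$, a function $u:2^J\to\mathbb R$ and weights $w_i\ge0$ such that the score*
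$$g(A)=u(A\cap J)+\sum_{i\in A\setminus J}w_i$$
*satisfies $g(A)>g(B)$ for all but at most $\delta4^n$ of the pairs with $A\succ B$.*

*Proof.* Break ties lexicographically. The resulting linear order gives a comparator $r$ on uniform bits that is built on $d(a,b)=a-b$. A cycle requires three equal documents, so $\operatorname{cyc}(r)=4^{-n-1}$. If this exceeds the $\varepsilon$ of Theorem 3, then $n$ is bounded in terms of $\delta$, and we take $J=[n]$. Otherwise Theorem 3(b) supplies $g$ with real weights.

Suppose that $w_i<0$, and fix all other coordinates of both documents. Changing the sign of $w_i$ exchanges the answers at $(x_i,y_i)=(1,0)$ and $(0,1)$, making the first at least as large as the second. The answers of $r$ are in this order as well, so the distance to $r$ does not increase. Hence all weights can be made nonnegative.

Each violated strict comparison, together with its reverse, contributes at least $4^{-n}$ to the distance. This gives the stated count. ∎

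The set $J$ cannot be omitted. The example in [18] is a qualitative probability on five points whose strict comparisons no weight vector satisfies. Extend it to $n\geq5$ points by ignoring the other points. Any additive score fails on some strict comparison among the first five, and its difference on the other points is symmetrically distributed. It therefore fails on at least a $2^{-11}$ fraction of all pairs, for every $n$.

## 5 Discussion and Conclusions

For independent features and relative comparisons, approximate transitivity determines most of the architecture of a pairwise ranker. A network placed after the pair features can create interactions only through a bounded number of exceptional features. The rest of its behavior is approximately a sum. To model interactions among many features without cycles, a ranker must combine those features before comparing them, or use pair features that retain absolute information. The DirectRanker takes the first route, and Theorem 1 gives a precise reason for the difficulty with pair features that Köppel et al. describe.

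The results have three limits. They require independent features, although each feature may itself be a vector with dependent entries. They concern distance on random pairs rather than exact representation. Finally, the compactness argument gives no explicit values of $\varepsilon$ and $k$.

We do not know whether $k$ in Corollary 2 can be polynomial in $1/\delta$. We also leave open whether the rare exceptional values in Theorem 1 must act additively once a fixed, bounded set of features is given.
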